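# Optimal Filtering of a Fixed, Fully Observed Quadratic System Is Intractable on Long Windows if One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of filtering and smoothing for quadratic differential equations with a trapping ball, observed at discrete times in Gaussian noise. On a fixed window with small noise, Paulin, Jasra, Crisan and Beskos showed that the 4D-Var estimator is asymptotically optimal and can be found by Newton's method. They asked for efficient methods on long windows. We show that no general method of this kind exists, provided there are one-way functions secure against polynomial-size circuits.

For each $\delta\in(0,1/2)$ we construct one system in this class, and a set of initial conditions of positive Lebesgue measure, with the following property. Let the initial condition be drawn uniformly from this set, and let all coordinates be observed, at any positive noise level and any time step. For a large number $k$ of observations, the optimal filter under the uniform prior on the ball has time-averaged mean square error at most $k^{-1+\delta}$. Every polynomial-time filter has error at least $k^{-\delta}$. For forecasts $k^\delta$ steps ahead, the optimal error tends to zero, while every polynomial-time method has error above a constant that does not depend on the noise. The system is built for the purpose. It runs a pseudorandom generator in modes of stretched-exponentially small amplitude.

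## 1 Introduction

Data assimilation estimates the state of a dynamical system from noisy measurements. For deterministic dynamics, Bayes' formula gives the optimal estimate explicitly, and the difficulty lies in evaluating it. This difficulty is usually attributed to the dimension of the state, or to coordinates that are not observed. This paper shows that the length of the observation window alone can cause it.

We consider systems in $\mathbb R^d$ of the form
$$\frac{du}{dt}=-Au-B(u,u)+f, \tag{1.1}$$
where $A$ is a matrix, $B$ is bilinear and $f$ is constant. As in [15], we require a *trapping ball*: for some $R'>R>0$,
$$\langle -Av-B(v,v)+f,\,v\rangle\le0\qquad\text{whenever }R\le\|v\|\le R'. \tag{1.2}$$
The ball $\mathcal B_R=\{\|v\|\le R\}$ is then forward invariant. The class contains the Lorenz 63 and Lorenz 96 models. At the times $t_j=jh$ we observe
$$Y_j=Hu(t_j)+Z_j,\qquad Z_j\sim N(0,\sigma_Z^2I)\ \text{independent}.$$

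Paulin, Jasra, Crisan and Beskos [15] treated a fixed window $T=kh$ under an observability condition. They proved that the smoother and filter are nearly Gaussian when $h$ and $\sigma_Z^2h$ are small. In that regime the maximum-a-posteriori (MAP) estimator, which underlies 4D-Var, is asymptotically optimal, and Newton's method finds it. In their experiments the method failed once $k$ became large. They closed by asking how to go beyond the Gaussian regime efficiently, for instance when $T$ is large. The growth of the number of local minima on long windows is a classical concern [17], and long-window 4D-Var remains of practical interest [11]. Local minima obstruct particular algorithms, however, and leave open whether a better algorithm exists.

The contribution of this article is a negative answer for the class (1.1)–(1.2), assuming that one-way functions exist. We construct a single system for which the mean square error of every polynomial-time filter exceeds the optimal one by a factor of order at least $k^{1-2\delta}$, on a set of initial conditions of positive measure. The dimension, the coefficients and the prior do not depend on $k$. Every coordinate is observed, and the same system works for all $\sigma_Z>0$ and $h>0$. The lower bound covers every polynomial-time implementation of 4D-Var, ensemble Kalman filters, particle filters, MCMC and trained networks. The gap is almost as large as possible, since the raw observations come within a factor $O(k)$ of the optimum.

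Earlier obstructions to Bayesian computation involve a growing model. Particle filters collapse as the dimension grows [19]. Approximate inference is hard when the network, prior or sampler is part of the input [6, 10, 13], and [10] derives this from one-way functions. For a fixed, strongly mixing stochastic signal, by contrast, particle filters converge uniformly in time [7]. Dynamical noise also removes some computational obstructions in dynamics [3]. In our setting the dynamics are noise-free. Upper bounds of order $\sigma_Z^2$ for the long-time filtering error of such systems were proved in [18].

It is well known that finite-dimensional systems can simulate Turing machines [14]. This includes polynomial differential equations [9], with polynomial overhead [1], and on compact manifolds [4]. These results suggest running a pseudorandom generator inside the dynamics. That idea alone does not suffice here. Full observation exposes the working memory of the machine, and the simulation must work for a set of initial conditions of positive measure.

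Our main device is an exact change of variables. Suppose two banks of variables overwrite each other in turn,
$$\dot z_-=g_+\,(P_-(z_+)-z_-),\qquad \dot z_+=g_-\,(P_+(z_-)-z_+),$$
where $P_\pm$ are quadratic and the positive "gates" $g_\pm$ are never large together. Put $x_\pm=g_\pm^{2/3}g_\mp^{1/3}z_\pm$. In these variables the gates disappear from the coupling terms, and the equations become quadratic. Moreover, $x_\pm$ is extremely small at all times, because one gate always is. The computation keeps its speed but cannot be seen at any positive noise level.

We combine this with several borrowed tools: two-phase clocking [2], the base-four encoding of stacks [5], the use of quadratic interactions as circuit elements [21], and the entropy bound for Bayes mixtures [22].

Section 1.1 fixes notation and Section 2 states the results. Section 3 constructs the system, and Section 4 describes its trajectories. Section 5 proves the main results. The Appendix contains the proofs of the lemmas of Section 4.

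### 1.1 Preliminaries

From now on $H=I$. We write $u=u(0)$, and $\Psi_t$ for the flow of (1.1). Given a prior density $q$ on $\mathcal B_R$, the smoother $\mu_j^{\rm sm}$ and the filter $\mu_j^{\rm fi}$ are the posterior laws of $u$ and $u(t_j)$ given $Y_{0:j}=(Y_0,\dots,Y_j)$. For an integer lead $\tau\ge0$, the posterior mean of $u(t_{j+\tau})$ is
$$\bar u_j^{(\tau)}=\int\Psi_{t_{j+\tau}}\,d\mu^{\rm sm}_j .$$
An *estimator* is a family $\hat u=(\hat u_j)_{1\le j\le k}$ in which $\hat u_j$ depends only on $Y_{0:j}$ and on independent random bits. Its loss is
$$L_{k,\tau}(\hat u)=\frac1k\sum_{j=1}^k\|\hat u_j-u(t_{j+\tau})\|^2 .$$
Thus $\tau=0$ is filtering and $\tau\ge1$ is forecasting.

A method is *efficient* if there is a constant $C$ such that, for all $k\ge2$ and $j\le k$, its $j$th output is computed by a randomised Boolean circuit of size at most $k^C$. The input of the circuit is $Y_{0:j}$, written in binary with at most $k^C$ digits. The circuits may share random bits, and may depend arbitrarily on $k$, the system, $q$, $\sigma_Z$ and $h$. In particular, unlimited offline training is allowed.

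We write $d_{\rm TV}$, $d_{\rm W}$ and ${\rm KL}$ for total variation distance, first Wasserstein distance and relative entropy. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Main results

We use one unproved hypothesis, which is the basic assumption of cryptography [8].

**Assumption 2.1.** There is a polynomial-time computable function on binary strings with the following property. Given the image of a uniform $\kappa$-bit string, any family of circuits of size polynomial in $\kappa$ finds a preimage with probability $o(\kappa^{-C})$ for every $C$.

### 2.1 Filtering and forecasting

**Theorem 2.1 (Gap between optimal and efficient filters).** *Suppose that Assumption 2.1 holds, and let $\delta\in(0,1/2)$. There exist a system (1.1) with $A=I$ and rational $B$ and $f$, satisfying (1.2) with $R=3$ and $R'=4$, and a compact set $\mathcal U$ of positive Lebesgue measure in the interior of $\mathcal B_R$, with the following property.*

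*Let $H=I$, let $\sigma_Z,h>0$ be arbitrary, and let the prior density $q$ be bounded below on $\mathcal U$ by a positive constant. Let the true initial point $u$ be uniform on $\mathcal U$. Then:*

1. *$\mathbb E\,L_{k,0}(\bar u^{(0)})\le k^{-1+\delta}$ for all sufficiently large $k$.*
2. *Every efficient estimator satisfies $\mathbb P\big(L_{k,0}(\hat u)\ge k^{-\delta}\big)\to1$ as $k\to\infty$.*

**Theorem 2.2 (Gap between optimal and efficient forecasts).** *In the setting of Theorem 2.1, let $\tau=\lceil k^\delta\rceil$. There is a constant $c_*>0$, independent of $\sigma_Z$, $h$ and $q$, such that:*

1. *$\mathbb E\,L_{k,\tau}(\bar u^{(\tau)})\le k^{-1+2\delta}$ for all sufficiently large $k$.*
2. *Every efficient estimator satisfies $\mathbb P\big(L_{k,\tau}(\hat u)\ge c_*\big)\to1$ as $k\to\infty$.*

**Remark 2.1.** The uniform prior on $\mathcal B_R$ is allowed, as is every prior satisfying Assumption 2.3 of [15]. The observability condition of [15] holds trivially because $H=I$. All the fixed-window results of that paper therefore apply to this system. The uniform prior on $\mathcal U$ is also allowed, and for it the expectations in part 1 are the Bayes risks.

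**Remark 2.2.** The estimator $\hat u_j=Y_j$ has expected loss $d\sigma_Z^2$. Every estimator has expected loss at least $c/k$, from the term $j=1$ alone. So the exponents in Theorem 2.1 are optimal up to $\delta$.

### 2.2 Approximation of the filter and the smoother

Let $[\mu_j^{\rm sm}]$ be the image of the smoother when each coordinate is rounded towards zero to $k^2$ binary places.

**Corollary 2.1.** *In the setting of Theorem 2.1, each of the following bounds holds with probability tending to one.*

1. *If an efficient method outputs finite weighted ensembles or Gaussian mixtures $\hat\mu_j$, then*
$$\frac1k\sum_{j=1}^kd_{\rm W}(\hat\mu_j,\mu_j^{\rm fi})^2\ge \frac{k^{-\delta}}4 .$$
2. *If an efficient method outputs a random point of $\mathcal B_R$ whose law given $Y_{0:j}$ is $\hat\mu_j$, then*
$$\frac1k\sum_{j=1}^kd_{\rm TV}\big(\hat\mu_j,[\mu_j^{\rm sm}]\big)\ge \frac{c_*}{40} .$$

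## 3 Construction of the system

Fix a rational $\varepsilon\in(0,\delta/11]$. We build in turn a machine, a polynomial map that simulates it, an auxiliary quadratic equation that iterates this map, and a system of the form (1.1).

### 3.1 The machine

By [12], Assumption 2.1 gives a polynomial-time pseudorandom generator from $\kappa$ bits to $\kappa+1$ bits. Start from a $\kappa$-bit key and apply it repeatedly, each time keeping $\kappa$ bits as the new state and emitting the remaining bit. We use the following standard property [8, §3.3].

> **(PR)** Fix $K$ and $C$. For a uniform key, no circuit of size $\kappa^C$ distinguishes the first $\kappa^K$ emitted bits from uniform bits with advantage more than $\kappa^{-C}$, once $\kappa$ is large.

Our machine has a finite control, two binary stacks, a real register $x$, and access to a number $\xi\in[0,1]$. At each step it sees its control state, the top symbol or emptiness of each stack, and whether $x>1/2$. It then changes state, and may push or pop once on each stack. It may also perform one of the operations
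$$\text{load: }x\leftarrow\xi,\qquad\text{shift: }x\leftarrow2x-1_{x>1/2},\qquad\text{clear: }x\leftarrow0 .$$
One bit of the control state at step $m$ is the *output* $b_m\in\{\pm1\}$. Initially the stacks are empty, $x=0$ and $b_0=1$.

The program runs in epochs $i=1,2,\dots$, with $\kappa_i=2^i$. In epoch $i$ it loads $\xi$ and shifts $2\kappa_i$ times. It keeps the binary digits in positions $\kappa_i+1,\dots,2\kappa_i$ as a key, and clears the register. It then outputs the first $\kappa_i^K$ bits generated from this key, holding each until the next is ready.

Two stacks simulate a Turing tape. We evaluate the generator by an oblivious Turing machine [16], so the timing does not depend on $\xi$. There is a $\beta\ge1$, depending only on the generator, such that the stack heights and the time between outputs in epoch $i$ are $O(\kappa_i^\beta)$. Choose an integer $K\ge\beta/\varepsilon$. Since epoch $i\ge2$ starts after at least $\kappa_{i-1}^K$ steps, we obtain the following properties.

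* **(M1)** There are integers $0=m_0<m_1<\cdots$, independent of $\xi$, with $m_{l+1}-m_l\le C(m_l+1)^\varepsilon$. The output is constant on each *block* $[m_l,m_{l+1})$. Its values on the blocks $l\ge1$ are the generated bits, in order.
* **(M2)** Up to step $m$, the stack heights are at most $C(m+1)^\varepsilon$. So is the number $2\kappa_i$ of digits read in any epoch that has begun.
* **(M3)** Epoch $i$ is over after $C\kappa_i^{K+\beta}$ steps.

We take $\xi$ in the compact set
$$\Xi=\Big\{\xi\in[0,1]:\ \operatorname{dist}(2^J\xi,\mathbb Z)\ge \frac1{8J^2}\ \text{ for all }J\ge1\Big\}.$$
Its measure is at least $1-\pi^2/24>1/2$. For $\xi^*\in\Xi$,
$$|\xi-\xi^*|<2^{-J}/(8J^2)\quad\Longrightarrow\quad\xi\text{ and }\xi^*\text{ have the same first }J\text{ digits}. \tag{3.1}$$

### 3.2 A polynomial map

Encode the control state by coordinates $\pm1$. Encode a stack with symbols $d_1,\dots,d_J\in\{1,3\}$, listed from the top, by $S=\sum_i d_i4^{-i}$. Pushing $d$ is $S\mapsto(S+d)/4$, and popping is $S\mapsto4S-d_1$. Together with the register, this gives a configuration $\mathbf c_m\in[-1,1]^N$ at step $m$.

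What the machine sees is determined by the signs of finitely many affine functions $\ell=(\ell_i)$. These are the control coordinates, the functions $S-1/8$ and $S-5/8$ for each stack, and $x-1/2$. At $\mathbf c_m$, all but the last have modulus at least $1/8$. After $J$ shifts, $|x-1/2|\ge1/(16(J+1)^2)$. Hence, by (M2),
$$|\ell_i(\mathbf c_m)|\ge c(m+1)^{-2\varepsilon}\qquad(\xi\in\Xi). \tag{3.2}$$
For each sign pattern, the update is affine in $(\mathbf c_m,\xi)$. Set it to zero for patterns that never occur, and interpolate multilinearly in the signs. This gives a polynomial $\Phi$ with rational coefficients such that
$$\mathbf c_{m+1}=\Phi\big(\mathbf c_m,\xi,\operatorname{sign}\ell(\mathbf c_m)\big).$$

To eliminate the sign function, take a state $w=(r,\tilde r,\zeta)$ with $r,\tilde r\in\mathbb R^N$, and an input $\iota=(\xi,\Gamma^+,\Gamma^-)$. Define the polynomial map $F(w,\iota)$ by
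$$
\begin{aligned}
r&\mapsto r+\Gamma^+(\tilde r-r),\\
\tilde r&\mapsto\tilde r+\Gamma^-\big(\Phi(r,\xi,\zeta)-\tilde r\big),\\
\zeta_i&\mapsto(1-\Gamma^+)\Big(\zeta_i+\tfrac18\ell_i(r)(1-\zeta_i^2)\Big).
\end{aligned}\tag{3.3}
$$
While $\Gamma^+$ is positive, $r$ copies $\tilde r$. While both inputs vanish, $\zeta$ approaches $\operatorname{sign}\ell(r)$. While $\Gamma^-$ is positive, $\tilde r$ approaches the next configuration.

Next we reduce the degree to two. Choose $D\ge3$ with $2^{D-2}\ge\deg F$. For a vector of layers $z=(z^0,\dots,z^{D-1})$, define $P(z,\iota)$ as follows.

* Its layer $1$ is $(z^0,\iota)$.
* For $1\le l\le D-2$, its layer $l+1$ lists all monomials of degree at most two in $z^l$.
* Its layer $0$ is a linear function of $z^{D-1}$, chosen to equal $F(w,\iota)$ when $z^{D-1}$ has been generated from $(w,\iota)$ by the preceding rule.

Then $P$ has degree at most two and is affine in $\iota$. Along the iteration $z_{n+1}=P(z_n,\iota_n)$, the zeroth layer satisfies $w_{n+D}=F(w_n,\iota_n)$.

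Finally, append two scalars $z^a,z^b$ and put
$$P_-\big((z,z^a,z^b),\iota\big)=\big(P(z,\iota),\,1,\,z^b+2-2z^a\big),\qquad P_+(z,z^a,z^b)=z^b\cdot(z,z^a,z^b). \tag{3.4}$$
These scalars will cancel an unknown gain that comes from the initial condition.

### 3.3 The auxiliary equation

A dot denotes differentiation in an auxiliary time $s$. The *clock* consists of real variables $\mu,\omega_1,\omega_2$, complex variables $\chi_1,\chi_2$, and four gates $g_\pm,G_\pm$:
$$
\begin{gathered}
\dot\mu=-\mu^2,\qquad\dot\omega_1=-5\varepsilon\mu\omega_1,\qquad\dot\omega_2=-9\varepsilon\mu\omega_2,\qquad\dot\chi_i=\sqrt{-1}\,\omega_i\chi_i,\\
\dot g_\pm=\lambda_\pm g_\pm,\qquad\lambda_\pm=\tfrac1{100}\mp\operatorname{Im}\chi_1-g_\pm,\\
\dot G_\pm=\Lambda_\pm G_\pm,\qquad\Lambda_\pm=\tfrac1{100}\mp\operatorname{Im}\chi_2-G_\pm .
\end{gathered}\tag{3.5}
$$
Put $\alpha_\pm=(2\lambda_\pm+\lambda_\mp)/3$. The *weak modes* are scalars $a_\pm,a_0$, a vector $x_{\rm in}\in\mathbb R^3$, and two vectors $x_\pm$:
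$$
\begin{gathered}
\dot a_\pm=\alpha_\pm a_\pm,\qquad\dot a_0=(\alpha_-+\Lambda_-)a_0,\qquad\dot x_{\rm in}=\big(\alpha_+I+\operatorname{diag}(0,\Lambda_+,\Lambda_-)\big)x_{\rm in},\\
\dot x_-=(\alpha_--g_+)x_-+a_+^2P_-(x_+/a_+,\,x_{\rm in}/a_+),\\
\dot x_+=(\alpha_+-g_-)x_++a_-^2P_+(x_-/a_-).
\end{gathered}\tag{3.6}
$$
Let $x_{\rm out}$ be the coordinate of $x_+$ that corresponds, in layer $0$, to the output coordinate of $r$. The last variable is the *display*:
$$\dot y=(\lambda_-+\Lambda_--g_+)\,y+a_0x_{\rm out}. \tag{3.7}$$
The quantities $\lambda_\pm,\Lambda_\pm,\alpha_\pm$ are affine in the state, and $P_\pm$ have degree at most two. So (3.5)–(3.7) form an equation $\dot X=V(X)$, where $V$ is a polynomial of degree two with rational coefficients.

Suppose the gates and $a_\pm,a_0$ are positive. Logarithmic differentiation shows that
$$\rho_\mp=\frac{a_\pm^2}{a_\mp g_\pm},\qquad\rho_0=\frac{a_0a_+}{g_+g_-G_-}$$
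are constant in time. Define
$$z_\pm=x_\pm/a_\pm,\qquad\iota=(\xi,\Gamma^+,\Gamma^-)=x_{\rm in}/a_+,\qquad\tilde y=y/(g_-G_-).$$
Then $\xi$ and $\Gamma^\pm/G_\pm$ are also constant. With $z_{\rm out}=x_{\rm out}/a_+$,
$$\dot z_-=g_+\big(\rho_-P_-(z_+,\iota)-z_-\big),\qquad\dot z_+=g_-\big(\rho_+P_+(z_-)-z_+\big),\qquad\dot{\tilde y}=g_+(\rho_0z_{\rm out}-\tilde y). \tag{3.8}$$
The amplitudes are given by
$$a_\pm^3=\rho_\pm\rho_\mp^2\,g_\pm^2g_\mp,\qquad a_0=\frac{\rho_0}{\rho_+\rho_-}\,a_-G_- . \tag{3.9}$$

### 3.4 The system

Let $\gamma,\vartheta>0$ be small rationals, to be chosen in Lemma 4.4. For $U=(U_0,U')$, with $U'$ of the same dimension as $X$, put
$$Q(U)=\Big(0,\ \gamma U_0^2\,V\big(U'/(\gamma U_0)\big)\Big).$$
This is a homogeneous quadratic polynomial. Our system, in the variable $u=(U,u_d)$, is
$$\frac{dU}{dt}=-U-u_dU+\vartheta Q(U),\qquad\frac{du_d}{dt}=-u_d+\|U\|^2-2. \tag{3.10}$$
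It has the form (1.1) with $A=I$ and $f=(0,\dots,0,-2)$. We call the coordinate of $U'$ that corresponds to $y$ the *display coordinate*.

## 4 Preliminary results

The four lemmas of this section are proved in the Appendix.

Let $\theta_i$ be a continuous argument of $\chi_i$. The *phases* of $g_+,g_-,G_+,G_-$ are $\theta_1,\theta_1-\pi,\theta_2,\theta_2-\pi$, respectively. A gate is *closed* when its phase is at distance at least $1/2$ from $2\pi\mathbb Z$. It is *open* when its phase lies in $[-0.1,0]+2\pi\mathbb Z$.

**Lemma 4.1 (The clock).** *Start (3.5) at $s=1$ with $\mu,\omega_i,|\chi_i|,g_\pm,G_\pm\in[0.99,1.01]$. Then $\omega_1\asymp s^{-5\varepsilon}$, $\omega_2\asymp s^{-9\varepsilon}$, and all gates lie in $(0,2]$. For large $s$, a closed gate is at most $e^{-cs^{5\varepsilon}}$ and an open gate is at least $c$. For two such clocks, the states and phases at time $s$ differ by at most $Cs^C$ times their difference at time $1$.*

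We start the full auxiliary equation at a large time $s_0$. Choose $s_0$, and a small closed ball of clock data at time $1$, so that both $\theta_i(s_0)$ are within $0.1$ of $-\pi/2$ modulo $2\pi$. Arbitrarily large $s_0$ are possible, because $\theta_2\to\infty$ and $\omega_2/\omega_1\to0$.

Let $w_{\rm init}=(\mathbf c_0,\mathbf c_0,0)$. Let $z_{\rm init}$ have zeroth layer $w_{\rm init}$, with its other layers generated from $(w_{\rm init},0)$. At time $s_0$ we require
$$
\begin{gathered}
|\rho_\pm-1|,\ \ |\rho_0-1|,\ \ \|z_\pm-(z_{\rm init},1,1)\|\ \le e^{-s_0},\\
\Gamma^\pm/G_\pm\in[\tfrac14,\tfrac13],\qquad|\tilde y|\le1,\qquad\xi\in\Xi .
\end{gathered}\tag{4.1}
$$
The clock data and the variables in (4.1) are smooth coordinates for $X(s_0)$. The resulting set $\mathcal X$ of initial values is therefore compact and has positive measure.

*Fast cycle* $n\ge0$ is the time interval on which $\theta_1-\theta_1(s_0)\in[2\pi n,2\pi(n+1))$. *Slow cycle* $m\ge0$ is defined in the same way from $\theta_2$. Halves of cycles are also measured in phase. Let $w_n=(r_n,\tilde r_n,\zeta_n)$ be the zeroth layer of $z_+$ at the start of fast cycle $n$. In the next two lemmas, $s$ is the current time, and the constants do not depend on $s_0$.

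**Lemma 4.2 (The weak modes iterate $F$).** *Let $s_0$ be large and $X(s_0)\in\mathcal X$. There are inputs $\iota_n=(\xi,\Gamma_n^+,\Gamma_n^-)$, with $\Gamma^\pm_n$ between the extreme values of $\Gamma^\pm$ on fast cycle $n$, such that the following holds. If $\|w_j\|_\infty\le2$ for all $j\le n$, then $z_\pm$ and $\tilde y$ are bounded by $C$ until the end of fast cycle $n$, and*
$$w_{n+1}=F(w_{n+1-D},\iota_{n+1-D})+O(e^{-cs^{5\varepsilon}}),$$
*where $(w_j,\iota_j)=(w_{\rm init},0)$ for $j<0$. Moreover, on the second half of that cycle, $\tilde y=\rho_0(r_n)_{\rm out}+O(e^{-cs^{5\varepsilon}})$.*

**Lemma 4.3 (The iteration simulates the machine).** *Let $s_0$ be large and $X(s_0)\in\mathcal X$. Then $\|w_n\|_\infty\le2$ for all $n$. If fast cycle $n$ starts in the second half of slow cycle $m$, then $(r_n)_{\rm out}=b_m+O(e^{-cs^{2\varepsilon}})$.*

We now fix such an $s_0$.

**Proposition 4.1 (What can be seen).** *Solutions starting in $\mathcal X$ exist for all $s\ge s_0$ and are uniformly bounded. All weak modes are $O(e^{-cs^{5\varepsilon}})$. During slow cycle $m$,*
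$$y=b_m\,\rho_0\,g_-G_-+O(e^{-cs^{2\varepsilon}}). \tag{4.2}$$

*Proof.* At every time, at least one of $g_\pm$ is closed. By (3.9), $a_\pm$ and $a_0$ are $O(e^{-cs^{5\varepsilon}})$. The same bound holds for $x_\pm$ and $x_{\rm in}$, since $z_\pm$ and $\iota$ are bounded.

If $g_-$ or $G_-$ is closed, then both $y$ and $g_-G_-$ are within the error term of (4.2). Otherwise we are in the second half of a fast cycle that started in the second half of slow cycle $m$. Lemmas 4.2 and 4.3 then give (4.2). ∎

**Lemma 4.4 (Passage to a trapping ball).** *One can choose $\gamma$, $\vartheta$ and a closed ellipse $\mathcal O\subset[0.9,1.1]^2$ centred at $(1,1)$ so that the following hold.*

1. *The system (3.10) satisfies (1.2) with $R=3$ and $R'=4$.*
2. *Let $X(s_0)\in\mathcal X$, and let $(p,e)$ start in $\mathcal O$ at time $s_0$ and solve*
$$\vartheta\dot p=1-e,\qquad\vartheta\dot e=p\,(1+\gamma^2\|X\|^2)-e/p .$$
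*Then $(p,e)$ stays in $\mathcal O$, and a solution of (3.10) in the interior of $\mathcal B_3$ is given by*
$$u(t(s))=\big(p,\ \gamma pX,\ e-2\big)(s),\qquad t(s)=\int_{s_0}^s\frac{ds'}{\vartheta p(s')}. \tag{4.3}$$
3. *For two such solutions,*
$$\|(p,e)-(p^*,e^*)\|(s)\le C\|(p,e)-(p^*,e^*)\|(s_0)+C\sup_{[s_0,s]}\big|\|X\|^2-\|X^*\|^2\big| .$$

We define
$$\mathcal U=\{(p,\gamma pX,e-2):\ (p,e)\in\mathcal O,\ X\in\mathcal X\}.$$
This set is compact and has positive measure. In the smooth coordinates introduced above it is a product, and one of the factors is $\xi\in\Xi$. The change of coordinates is bi-Lipschitz on $\mathcal U$.

For $\varsigma=\pm1$, let $\mathsf S_\varsigma$ be the map that multiplies the display coordinate by $\varsigma$. The next proposition says that nearby initial conditions differ observably only in the signs they display.

**Proposition 4.2 (Comparison of trajectories).** *Fix $a>0$ and let $T$ be large. Let $u,u^*\in\mathcal U$ satisfy $\|u-u^*\|\le e^{-T^a}$, and let $b_m,b_m^*$ be the outputs of their machines. For $0\le t\le T$, let $m$ be the slow cycle of $u^*$ in progress at time $t$. Then*
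$$\big\|u(t)-\mathsf S_{b_mb_m^*}\,u^*(t)\big\|\le T^{-2}.$$
*If $a=2\varepsilon$, then $b_m=b_m^*$ throughout.*

*Proof.* Call a quantity negligible if it is $O(T^{-C})$ for every $C$. Only auxiliary times $s\le CT$ occur. We first show that $X(s)$ and $X^*(s)$ differ negligibly once $y^*$ is multiplied by $b_mb_m^*$.

Suppose $s\le T^{a/2}$. Grönwall's lemma bounds $\|X-X^*\|$ by $C\exp(CT^{a/2}-T^a)$. By (M2), at most $CT^{a\varepsilon/2}$ digits have been read, so $b_m=b_m^*$ by (3.1).

Suppose $s>T^{a/2}$. The error terms in Proposition 4.1 are then negligible. So are the differences between the two clocks, by Lemma 4.1, and between the two values of $\rho_0$. The two solutions can be in different slow cycles only near the boundary of a cycle, where $G_-$ is closed for both. This proves the claim.

Consequently $\|X\|^2-\|X^*\|^2$ is negligible. By Lemma 4.4, so are $(p,e)-(p^*,e^*)$ and $t(s)-t^*(s)$. Solutions in $\mathcal B_R$ have bounded speed, so (4.3) gives the stated bound.

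Finally, at most $CT^\varepsilon$ digits are read by time $T$. If $a=2\varepsilon$, these digits agree by (3.1). ∎

## 5 Proof of the main results

Let $\nu$ be the uniform law on $\mathcal U$. In this section constants may depend on $\sigma_Z$, $h$ and $q$, unless we say otherwise.

### 5.1 Accuracy of the optimal filter and forecast

Let $\mathbb P_u$ be the law of the observations given $u$, and let $\mathbb P_q$ be its mixture over the prior. Let $\mathcal K_j$ be the average over $u\sim\nu$ of ${\rm KL}(\mathbb P_u\|\mathbb P_q)$, with both laws restricted to $Y_{0:j}$. This quantity is nondecreasing in $j$.

**Lemma 5.1.** *$\mathcal K_{2k}\le Ck^{2\varepsilon}$ for large $k$.*

*Proof.* Put $T=t_{2k}$. Partition $\mathcal U$ into at most $\exp(Ck^{2\varepsilon})$ cells of diameter at most $e^{-T^{2\varepsilon}}$. If $u$ and $u^*$ lie in the same cell $E$, Proposition 4.2 gives
$${\rm KL}(\mathbb P_u\|\mathbb P_{u^*})\le\frac{(2k+1)T^{-4}}{2\sigma_Z^2}\le1 .$$
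Discard the part of the mixture $\mathbb P_q$ that comes from outside $E$, and use convexity of relative entropy. This yields
$${\rm KL}(\mathbb P_u\|\mathbb P_q)\le1-\log q(E)\le C-\log\nu(E).$$
The $\nu$-average of $-\log\nu(E)$ is at most the logarithm of the number of cells. ∎

**Lemma 5.2.** *Let $x\in\mathcal B_R$, and let $\pi$ be a probability measure on $\mathcal B_R$. Put $\mathcal D={\rm KL}\big(N(x,\sigma_Z^2I)\,\|\,\pi*N(0,\sigma_Z^2I)\big)$. Let $\pi'$ be the Bayes update of $\pi$ by the observation $x+Z$, where $Z\sim N(0,\sigma_Z^2I)$. Then*
$$\|\operatorname{mean}\pi-x\|^2\le C\mathcal D,\qquad\mathbb E\|\operatorname{mean}\pi'-x\|^2\le C\mathcal D .$$

*Proof.* Write $\Delta=v-x$, and put $M_1=\|\int\Delta\,d\pi(v)\|$ and $M_2=\int\|\Delta\|^2d\pi(v)$. For probability densities $f_1,f_2$ we have $\int(\sqrt{f_1}-\sqrt{f_2})^2\le{\rm KL}(f_1\|f_2)$. The Cauchy–Schwarz inequality then gives
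$$\Big|\int\varphi\,(f_1-f_2)\Big|^2\le2\,{\rm KL}(f_1\|f_2)\int\varphi^2(f_1+f_2).$$
Apply this with $\varphi$ equal to each coordinate of $Y-x$, and with $\varphi=\|Y-x\|^2$. We get $M_1^2+M_2^2\le C\mathcal D$, which includes the first claim.

The update reweights $\pi$ by $\exp\big((2\langle\Delta,Z\rangle-\|\Delta\|^2)/(2\sigma_Z^2)\big)$. This weight is at least $e^{-C(1+\|Z\|)}$, and it differs from $1$ by at most $\|\Delta\|e^{C(1+\|Z\|)}$. Hence
$$\|\operatorname{mean}\pi'-x\|\le e^{C(1+\|Z\|)}(M_1+M_2).$$
Squaring and taking expectations gives the second claim. ∎

*Proof of part 1 of Theorems 2.1 and 2.2.* Let $1\le\tau\le k$. Apply Lemma 5.2 with $x=u(t_{j+\tau})$, and with $\pi$ the posterior law of this state given $Y_{0:j}$. Then $\mathcal D$ is the relative entropy between the conditional laws of $Y_{j+\tau}$ under $\mathbb P_u$ and $\mathbb P_q$. By the chain rule and data processing, $\mathbb E\,\mathcal D\le\mathcal K_{j+\tau}-\mathcal K_j$. Summing over $j$ gives
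$$\mathbb E\,L_{k,\tau}(\bar u^{(\tau)})\le C\tau\,\mathcal K_{2k}/k\le C\tau k^{-1+2\varepsilon}.$$

For the filter, take $x=u(t_j)$, and let $\pi$ be its posterior law given $Y_{0:j-1}$. Then $\pi'=\mu_j^{\rm fi}$, and $Z_j$ is independent of $(u,Y_{0:j-1})$. The second bound of Lemma 5.2 gives $\mathbb E\,L_{k,0}(\bar u^{(0)})\le Ck^{-1+2\varepsilon}$.

Both claims follow because $2\varepsilon<\delta$. ∎

### 5.2 Lower bounds for efficient estimators

*Proof of part 2 of Theorems 2.1 and 2.2.* Put $a=1/(3(K+\beta))$, and let $i_0$ be the largest integer with $\kappa_{i_0}\le k^a$. Fix all the product coordinates of $u$ except $\xi$. Fix a dyadic interval $\mathcal I$ of length $2^{-\kappa_{i_0}}$ that meets $\Xi$. Let $u^*\in\mathcal U$ have the fixed coordinates and some $\xi^*\in\Xi\cap\mathcal I$.

The law $\nu$ has bounded density in the product coordinates. It is therefore enough to prove the following, uniformly in the choices just made: for $\xi$ uniform on $\mathcal I$, the probability that $\xi\in\Xi$ and the loss is below the claimed threshold tends to zero.

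**Step 1: reduction to a sequence of signs.** Let $I_l$ be the set of indices $j\le k$ such that the slow cycle of $u^*$ at time $t_j$ belongs to block $l$. For $j\in I_l$, let $y_j$ be the display coordinate of $u^*(t_j)$ multiplied by the output of $u^*$ on that block. Given signs $\varsigma=(\varsigma_l)$, let $u_j^\varsigma$ be the vector $u^*(t_j)$ with its display coordinate replaced by $\varsigma_ly_j$.

Let $\varsigma(\xi)$ be the sequence of block outputs generated from the digits of $\xi$. It is defined whether or not $\xi\in\Xi$. Proposition 4.2, with exponent $a/2$, gives
$$\|u(t_j)-u_j^{\varsigma(\xi)}\|\le Ck^{-2}\qquad(j\le k,\ \xi\in\Xi\cap\mathcal I). \tag{5.1}$$
For such $\xi$, the true observations are thus within $O(k^{-3/2})$ in total variation of $(u_j^{\varsigma(\xi)}+Z_j)_{j\le k}$.

The interval $\mathcal I$ determines the keys of the epochs $i<i_0$. For $\xi$ uniform on $\mathcal I$, the keys of the epochs $i\ge i_0$ are independent and uniform.

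Call a block *late* if all its slow cycles lie in the time interval $[3t_k/4,t_k]$. At time $t$, a slow cycle has duration of order $t^{9\varepsilon}$ and index of order $t^{1-9\varepsilon}$. By (M1), late blocks satisfy
$$ck^{9\varepsilon}\le|I_l|\le Ck^{10\varepsilon}. \tag{5.2}$$
For large $k$ they cover at least $k/5$ indices, so their number $N_k$ is at least $ck^{1-10\varepsilon}$. By (M3), epoch $i_0$ ends within $Ck^{1/3}$ machine steps. All late blocks therefore carry bits from epochs $i\ge i_0$.

The gates $g_-$ and $G_-$ are open together for a fixed positive fraction of each slow cycle, on intervals whose lengths tend to infinity. By (4.2) and (4.3), late blocks satisfy
$$W_l:=\sum_{j\in I_l}y_j^2\ge c_1|I_l| \tag{5.3}$$
for large $k$, where $c_1>0$ depends only on the system.

**Step 2: independent signs.** Replace the signs of all epochs $i\ge i_0$ by independent uniform signs, and run the estimator on the data $u_j^\varsigma+Z_j$. Let $\hat y_j$ be the display coordinate of its estimate of the state at time $t_j$. This is taken from $\hat u_j$ for filtering, and from $\hat u_{j-\tau}$ for forecasting. Put
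$$\mathcal E=\sum_{l\ \rm late}\ \sum_{j\in I_l}(\hat y_j-\varsigma_ly_j)^2 .$$
Let $\mathcal F_l$ be generated by the random bits of the estimator, together with the signs and noises of the blocks before $l$. For any $I'\subset I_l$, expanding the square shows that
$$\varsigma_l\sum_{j\in I'}\hat y_jy_j\le0\quad\Longrightarrow\quad\sum_{j\in I'}(\hat y_j-\varsigma_ly_j)^2\ge\sum_{j\in I'}y_j^2. \tag{5.4}$$

For filtering, let $I'$ be the shortest initial segment of $I_l$ with $\sum_{I'}y_j^2\ge1$. Since $|y_j|\le3$, this sum is at most $10$. Given $\mathcal F_l$, the sign of $\sum_{I'}\hat y_jy_j$ is a test between two equally likely Gaussian laws, with means $\pm(y_j)_{j\in I'}$. The event on the left of (5.4) therefore has conditional probability at least
$$p_*=\mathbb P\big(N(0,1)>\sqrt{10}/\sigma_Z\big)>0 .$$
This event is $\mathcal F_{l+1}$-measurable. By Azuma's inequality, $\mathcal E\ge\Theta_k:=p_*N_k/2$ with probability $1-o(1)$.

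For forecasting, take $I'=I_l$. By (5.2) we have $\tau>|I_l|$, so all $\hat y_j$ with $j\in I_l$ are $\mathcal F_l$-measurable. The event in (5.4) then has conditional probability at least $1/2$. Moreover, $\sum_lW_l\ge c_1k/5$ and $\sum_lW_l^2\le Ck^{1+10\varepsilon}=o(k^2)$. By Azuma's inequality, $\mathcal E\ge\Theta_k:=c_1k/12$ with probability $1-o(1)$.

**Step 3: pseudorandom signs.** Consider a circuit that receives the signs of the epochs $i\ge i_0$ and does the following.

1. It simulates the rounded data $u_j^\varsigma+Z_j$.
2. It runs the estimator and evaluates $\mathcal E$.
3. It accepts if the value exceeds $\Theta_k/2$.

The vectors $u^*(t_j)$, the numbers $y_j$ and $\sigma_Z$, the sets $I_l$, the earlier signs and the threshold are built into the circuit, to polynomially many digits. Rounded Gaussian variables can be sampled to exponentially small total variation error with polynomial resources. Since the estimator is efficient, the circuit has size $k^{O(1)}$. By Step 2, it accepts independent signs with probability $1-o(1)$.

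By (M2), only $O(\log k)$ epochs are involved, and each has $k^a/2\le\kappa_i\le Ck^\varepsilon$. Replace their signs by generator outputs one epoch at a time, sampling the signs of the other epochs inside the circuit. By (PR), each replacement changes the acceptance probability by $O(1/k)$. Property (PR) concerns all circuits of a given size, so this bound is uniform in the choices fixed at the start. The circuit therefore accepts $\varsigma(\xi)$ with probability $1-o(1)$.

Now return to the true data and the true states using (5.1). Outside an event of probability $o(1)$, either $\xi\notin\Xi$ or $k$ times the loss is at least $\Theta_k/4$. For filtering, this makes the loss at least $ck^{-10\varepsilon}$, which exceeds $k^{-\delta}$ for large $k$. For forecasting, it makes the loss at least $c_*:=c_1/48$. ∎

### 5.3 Approximation of the filter and the smoother

*Proof of Corollary 2.1.* For part 1, the mean of $\hat\mu_j$ is an efficient estimator, and it lies within $d_{\rm W}(\hat\mu_j,\mu_j^{\rm fi})$ of $\bar u_j^{(0)}$. Since $\delta<1/2$, Markov's inequality gives $L_{k,0}(\bar u^{(0)})\le k^{-\delta}/4$ with probability tending to one. The claim follows from part 2 of Theorem 2.1 and the triangle inequality for $L_{k,0}^{1/2}$.

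For part 2, let $\tau=\lceil k^\delta\rceil$. Draw $k$ independent samples from $\hat\mu_j$, propagate them to time $t_{j+\tau}$, and let $\hat u_j$ be their average. Propagation to accuracy $1/k$ takes polynomial time, using Taylor steps of fixed length and order $O(k)$ as in [15, Proposition 3.1]. So $\hat u$ is efficient.

The flow up to time $t_{2k}$ has Lipschitz constant $e^{O(k)}$, so rounding to $k^2$ places has a vanishing effect. The ball has diameter $6$, and the variance of each average is at most $9/k$. Therefore
$$L_{k,\tau}(\hat u)^{1/2}\le L_{k,\tau}(\bar u^{(\tau)})^{1/2}+6\Big(\frac1k\sum_{j=1}^kd_{\rm TV}\big(\hat\mu_j,[\mu_j^{\rm sm}]\big)\Big)^{1/2}+o_{\mathbb P}(1).$$
Theorem 2.2 completes the proof. ∎

## 6 Conclusion

If one-way functions secure against polynomial-size circuits exist, the efficiency and optimality results of [15] have no counterpart on long windows that is valid for the whole class (1.1)–(1.2). Fixed dimension, full observation and small noise do not suffice, even together. In our example the obstruction is not exponential sensitivity to initial conditions: by Proposition 4.2, trajectories starting in $\mathcal U$ separate subexponentially. The data contain enough information for accurate forecasts, but no efficient method can extract it.

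The result has clear limits. The dimension of the system is large, and depends on $\delta$ and on the generator. The set $\mathcal U$ has small measure, and the bounds are asymptotic in $k$. The nonlinearity in (3.10) conserves energy only up to the term $\vartheta Q$, which can be made arbitrarily small. We do not claim that the phenomenon survives perturbation of the coefficients or dynamical noise, or that it occurs in the Lorenz models. A positive theory for those models on long windows must, under Assumption 2.1, use more than quadratic structure, a trapping ball and observability.

## A Appendix: proofs of the preliminary results

### A.1 Proof of Lemma 4.1

We have $\mu(s)=(s-1+1/\mu(1))^{-1}$. The frequencies $\omega_1$ and $\omega_2$ are constant multiples of $\mu^{5\varepsilon}$ and $\mu^{9\varepsilon}$. The moduli $|\chi_i|$ are constant, and $\dot\theta_i=\omega_i$. These formulas give the orders of the frequencies, and the polynomial dependence of $\mu,\omega_i,\theta_i,\chi_i$ on their initial values. During one turn of $\theta_i$, the frequency $\omega_i$ changes by a factor $1+o(1)$.

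Each gate solves
$$\dot g=g\,(\lambda^0-g),\qquad\lambda^0=0.01-\varrho\sin\phi,$$
where $\phi$ is its phase, $\dot\phi=\omega$ is its frequency, and $\varrho\in[0.99,1.01]$. Hence $0<g\le2$. The differences $g-g^*$ and $\log g-\log g^*$ have the same sign, so
$$\frac d{ds}|\log g-\log g^*|\le|\lambda^0-\lambda^{0*}| .$$
This gives polynomial dependence for the gates.

*Closed gates.* Normalise $\phi(s)\in[1/2,2\pi-1/2]$, and integrate $\dot g\le\lambda^0g$ from the time at which the phase was $0$. This gives
$$g(s)\le2\exp\frac{0.01\,\phi(s)-\varrho(1-\cos\phi(s))+o(1)}{\omega(s)}\le2e^{-0.05/\omega(s)},$$
because $0.02\pi<0.063$ and $0.99(1-\cos\frac12)>0.12$.

*Open gates.* Normalise $\phi(s)\in[-0.1,0]$, and put $\mathcal J(s')=\int_{s'}^s\lambda^0$. Solving the linear equation for $1/g$ gives
$$\frac1{g(s)}=\frac{e^{-\mathcal J(1)}}{g(1)}+\int_1^se^{-\mathcal J(s')}\,ds' .$$
If $\phi(s)-\phi(s')\le3$, then $\lambda^0\ge0.01$ on $[s',s]$. If $3\le\phi(s)-\phi(s')\le2\pi$, then $\omega(s)(s-s')\le7$ and
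$$\omega(s)\mathcal J(s')\ge0.03-1.01(1-\cos0.1)+o(1)\ge0.02 .$$
In both cases $\mathcal J(s')\ge(s-s')/400$. One full turn earlier the gate is again open, so the argument can be repeated. Thus $\mathcal J(s')\ge(s-s')/400-C$ for all $s'\in[1,s]$, where $C$ accounts for a bounded initial time interval. It follows that $1/g(s)\le C$. ∎

### A.2 Proof of Lemma 4.2

Write $\eta$ for any quantity that is $O(e^{-cs^{5\varepsilon}})$. We argue by induction on $n$. The layers generated from $\|w\|_\infty\le2$ and $\iota\in[0,1]^3$ are bounded by a constant, and so are the corresponding values of $F$. Assume that $z_\pm$ and $\tilde y$ are bounded by a fixed larger constant at the start of every cycle up to $n$.

On the first half of cycle $n$, which has length $O(s^{5\varepsilon})$, the gate $g_-$ is closed and $\int g_+\ge cs^{5\varepsilon}$. By (3.8), $z_-$ stays in the convex hull of its initial value and the values of $\rho_-P_-(z_+,\iota)$. A continuity argument then shows that $z_-$ stays bounded and that $z_+$ moves only by $\eta$.

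Since $P_-$ is affine in $\iota$, variation of constants gives, at the midpoint of the cycle,
$$z_-=\rho_-P_-(z_+,\iota_n)+\eta,\qquad\tilde y=\rho_0z_{\rm out}+\eta .$$
Here $z_+$ is evaluated at the start of the cycle, and $\iota_n$ is an average of $\iota$ over the half cycle with positive weights. On the second half the roles of the gates are exchanged. So $z_-$ and $\tilde y$ move by $\eta$, while $z_+$ becomes $\rho_+P_+(z_-)+\eta$.

Write $z_+=(z_n,z_n^a,z_n^b)$ at the start of cycle $n$. Put $\psi_n=z_n^b+2-2z_n^a$ and $\rho=\rho_+\rho_-^2$. By (3.4),
$$(z_{n+1},z_{n+1}^a,z_{n+1}^b)=\rho\psi_n\,\big(P(z_n,\iota_n),\,1,\,\psi_n\big)+\eta .$$
It follows that
$$\rho\psi_{n+1}-1=(\rho\psi_n-1)(\rho\psi_n+1-2\rho)+\eta .$$
By (4.1), $\rho$ and $\psi_0$ are $1+O(e^{-s_0})$. Inductively, the second factor has modulus at most $1/4$. Also, $s^{5\varepsilon}$ increases by $o(1)$ in each cycle. Hence $\rho\psi_n=1+\eta$, and
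$$z_{n+1}=P(z_n,\iota_n)+\eta .$$

Each layer $l\ge1$ is computed from the previous layer alone. Composing at most $D$ of these relations shows that every layer is within $\eta$ of the value generated from the corresponding earlier pair $(w_j,\iota_j)$. In particular, this gives the stated formula for $w_{n+1}$. For large $s_0$ it also recovers the assumed bounds at the start of cycle $n+1$. ∎

### A.3 Proof of Lemma 4.3

By Lemma 4.2, each residue class of $n$ modulo $D$ carries a perturbed orbit of $F$. We treat the $D$ classes simultaneously, and describe the argument for one of them.

Let $s_m$ be the starting time of slow cycle $m$, so that $s_m\ge s_0+m$. Put $s=s_m$ and $M=s^{4\varepsilon}$. Divide the cycle into stages I, II and III, according to whether $\theta_2-\theta_2(s_0)-2\pi m$ lies in $[0,\pi)$, $[\pi,5\pi/4)$ or $[5\pi/4,2\pi)$. Assign each fast cycle to the stage in which it starts. Lemma 4.1 gives the following facts.

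* Each stage contains of order $M$ iterates, and $\Gamma_n^\pm\in[0,1]$.
* The gate $G_-$ is closed during the iterates of stages I and II. The gate $G_+$ is closed during those of stages II and III.
* At least $cM$ iterates of stage I have $\Gamma^+_n\ge c$. At least $cM$ iterates of stage III have $\Gamma_n^-\ge c$.

Let $\tilde r^{(m)}$ be the value of $\tilde r$ at the first iterate of slow cycle $m$. We prove by induction that, at this iterate,
$$
\begin{gathered}
\|r\|_\infty\le1.1,\qquad\|\zeta\|_\infty\le1,\qquad\|\tilde r^{(m)}-\mathbf c_m\|_\infty\le\tfrac1{20},\\
|\ell_i(\tilde r^{(m)})-\ell_i(\mathbf c_m)|\le\tfrac12|\ell_i(\mathbf c_m)|\quad\text{for all }i.
\end{gathered}\tag{A.1}
$$
For $m=0$ this follows from (4.1) and Lemma 4.2.

*The ideal orbit.* First follow (3.3) through slow cycle $m$ without perturbations, replacing the inputs from closed gates by zero as in the second fact above.

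In stage I, $\tilde r$ is fixed and $r$ moves along the segment towards it. After that, $r$ is fixed. In particular $|\ell_i(r)|\le2$ throughout. We use the identity
$$1\mp\Big(\zeta+\tfrac18\ell(1-\zeta^2)\Big)=(1\mp\zeta)\Big(1\mp\tfrac18\ell(1\pm\zeta)\Big). \tag{A.2}$$
It shows that $\zeta_i$ stays in $[-1,1]$, and that $1-|\zeta_i|$ decreases by at most a factor $2$ in each iterate.

After the last iterate of stage I with $\Gamma_n^+\ge c$, we have $|\zeta_i|\le1-c$. From then on, $r=\tilde r^{(m)}+O(e^{-cM})$. By (3.2) and (A.1), $\ell_i(r)$ then has the sign of $\ell_i(\mathbf c_m)$, and modulus at least $cs^{-2\varepsilon}$.

Suppose this sign is positive; the other case is symmetric. Each further iterate maps $\zeta_i$ to a value at least $\min(\zeta_i,0)$, so $\zeta_i\ge-1+c$ persists. By (A.2), every iterate of stages II and III multiplies $1-\zeta_i$ by at most $1-cs^{-2\varepsilon}$. Throughout stage III we therefore have
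$$\zeta=\operatorname{sign}\ell(\mathbf c_m)+O(e^{-cs^{2\varepsilon}}).$$
During that stage, $\tilde r$ is repeatedly averaged with $\Phi(r,\xi,\zeta)$, and the final weight of its initial value is at most $e^{-cM}$. At the end of the cycle,
$$\tilde r=\Phi\big(\tilde r^{(m)},\xi,\operatorname{sign}\ell(\mathbf c_m)\big)+O(\eta_m),\qquad\eta_m=e^{-cs_m^{2\varepsilon}}, \tag{A.3}$$
and $1-|\zeta_i|\ge e^{-CM}$. The affine branches of $\Phi$ have slope at most $4$, so the whole ideal orbit satisfies $\|w\|_\infty\le1.3$.

*The true orbit.* The map $F$ is Lipschitz on bounded sets. By Lemma 4.2 and induction over the iterates, the true orbit stays within $e^{CM}e^{-cs^{5\varepsilon}}$ of the ideal one. Since $M=s^{4\varepsilon}$, this distance is smaller than both $\eta_m$ and the margin $e^{-CM}$, once $s_0$ is large.

So the true orbit satisfies $\|w\|_\infty\le2$ during the cycle. It ends with $\|\zeta\|_\infty\le1$ and $\|r\|_\infty\le1.1$, and $\tilde r^{(m+1)}$ satisfies (A.3).

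*Accumulated errors.* It remains to deduce the last two conditions of (A.1) at $m+1$. We compare (A.3) with the exact recursion, one type of coordinate at a time.

* **Control coordinates.** These components of $\Phi$ depend only on the signs. Their error is therefore $O(\eta_m)$.
* **Stacks.** Let $J_m$ be the height of a stack at step $m$, and let $E_m$ be $4^{J_m}$ times the error in its coordinate. An exact push or pop leaves this quantity unchanged. By (M2), $E_{m+1}\le E_m+C\,4^{Cs_m^\varepsilon}\eta_m$. Hence $\sup_mE_m\to0$ as $s_0\to\infty$, and the error itself is at most $E_m$. The stack tests have margin $1/8$.
* **The register.** Loading and clearing erase earlier errors. While the exact register is cleared, the error is $O(\sum_m\eta_m)$ and the margin is $1/2$. A load at step $m'$ is followed by $J\le Cs_{m'}^\varepsilon$ shifts. Until the next clear, the error is at most $C2^J\sum_{m\ge m'}\eta_m\le Ce^{-cs_{m'}^{2\varepsilon}}$. For large $s_0$, this is less than half the margin $1/(16(J+1)^2)$.

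This closes the induction. In stages II and III we have $r=\tilde r^{(m)}+O(\eta_m)$. The output is a control coordinate, so $(r_n)_{\rm out}=b_m+O(e^{-cs^{2\varepsilon}})$ there. ∎

### A.4 Proof of Lemma 4.4

Consider the planar field $(1-e,\ p\mathcal N-e/p)$ with parameter $\mathcal N$. At $(p,e,\mathcal N)=(1,1,1)$ it vanishes, and its Jacobian in $(p,e)$ is
$$\begin{pmatrix}0&-1\\2&-1\end{pmatrix}.$$
Both eigenvalues have real part $-1/2$. Choose a Euclidean norm $\|\cdot\|_*$ in which this matrix is strictly dissipative. By continuity, the Jacobian remains uniformly dissipative on a small $\|\cdot\|_*$-ball $\mathcal O$ about $(1,1)$, for all $\mathcal N$ near $1$. The difference $\Delta$ of two solutions in $\mathcal O$ then satisfies
$$\vartheta\frac d{ds}\|\Delta\|_*\le-c\|\Delta\|_*+C|\mathcal N-\mathcal N^*|. \tag{A.4}$$

Comparison with the constant solution $(1,1)$ shows that $\mathcal O$ is invariant when $\sup|\mathcal N-1|$ is small enough, whatever the value of $\vartheta$. By Proposition 4.1, we can choose $\gamma$ so that $\mathcal N=1+\gamma^2\|X\|^2$ has this property and is at most $2$, for all solutions starting in $\mathcal X$. Part 3 follows from (A.4).

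For part 2, put $p=U_0$, $e=u_d+2$ and $X=U'/(\gamma U_0)$ in (3.10). This gives
$$\frac{dp}{dt}=(1-e)p,\qquad\frac{de}{dt}=-e+p^2(1+\gamma^2\|X\|^2),\qquad\frac{dX}{dt}=\vartheta p\,V(X).$$
The time change $ds=\vartheta p\,dt$ yields (4.3). Also $\|u\|^2=p^2\mathcal N+(e-2)^2<4$, so these solutions lie in the interior of $\mathcal B_3$.

For part 1, the terms $-u_dU$ and $\|U\|^2$ cancel in the energy balance, as they do for the Lorenz equations after a shift of origin [20]. Hence
$$\Big\langle\frac{du}{dt},u\Big\rangle=-\|u\|^2-2u_d+\vartheta\langle Q(U),U\rangle\le-3+C\vartheta\qquad\text{for }3\le\|u\|\le4 .$$
Here $C$ depends only on $Q$, which is already fixed. A sufficiently small rational $\vartheta$ gives (1.2). ∎
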